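# The number of Newton steps for convex max-type equations with nonnegative inverse Jacobians

Claude

*Autonomous unpublished manuscript*

*Abstract.* We count the steps of the undamped Newton method for $n$ equations of max-type functions, started at an arbitrary point. The pieces are assumed to be convex, and the Newton matrices are assumed to have nonnegative inverses and a uniform condition number $\kappa$. After the first step, all but $(1+8\log_2\kappa)^n$ steps halve the error, however many pieces there are. For every fixed $n\ge2$ the exponent is exact: a single halving may take $\Omega((\log\kappa/\log\log\kappa)^n)$ steps. The same construction gives systems with at most $K\ge6$ affine pieces per equation that need $2\lfloor K/3\rfloor^{n-1}$ steps, against the trivial upper bound $K^n$. The examples are Bellman equations, so these results also apply to Howard's policy iteration. For fixed $n$ and nonnegative inverses, we extend Radzik's strongly polynomial bound from one equation to systems. For fixed $n$ we also obtain a polylogarithmic bound for a nested Newton method for differences of max-type functions with discounted Bellman structure.

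*Keywords*: nonsmooth equations, Newton method, max-type function, policy iteration, iteration complexity

*MSC 2020*: 65H10, 90C40, 68Q25

## 1. Introduction

Newton methods for nonsmooth equations have a well developed local theory, see for instance [18]. Gao [9] studied the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T,\qquad f_i(x)=\max_{j\in J_i}f_{ij}(x),\tag{1.1}$$

with continuously differentiable pieces $f_{ij}\colon\mathbb R^n\to\mathbb R$, and the iteration

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial_*F(x^k).\tag{1.2}$$

Here $\partial_*F(x)$ consists of the matrices whose $i$-th row is the gradient of some piece $f_{ij}$ with $f_{ij}(x)=f_i(x)$.

For finite $J_i$, it is proved in [9] that (1.2) converges Q-superlinearly near a solution at which all these matrices are nonsingular. The proof works in a neighbourhood where every active piece is also active at the solution. It leaves open how long the method takes to get there. We study this question under the classical hypothesis for global convergence, compare [16, Section 13.3].

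**(A)** *The pieces are convex. Every $V\in\partial_*F(x)$, $x\in\mathbb R^n$, is nonsingular and satisfies $V^{-1}\ge0$, $\|V\|\le\alpha$ and $\|V^{-1}\|\le\beta$. We put $\kappa=\alpha\beta$.*

Throughout, $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm, inequalities are componentwise, $e=(1,\dots,1)^T$, $e_i$ is the $i$-th unit vector, and $\log=\log_2$. The sets $J_i$ may be infinite, provided that the maxima are attained.

The main example is the *Bellman system*

$$f_{ij}(x)=x_i-P_{ij}^Tx-c_{ij},\qquad P_{ij}\ge0,\qquad e^TP_{ij}\le\gamma<1.\tag{1.3}$$

It satisfies (A) with $\alpha=n$ and $\beta=n/(1-\gamma)$. It describes a Markov decision process with discount factor $\gamma$, having $n$ states and one further absorbing state without cost. In this case (1.2) is Howard's policy iteration [3], [17].

Two kinds of upper bounds are known for (1.3).

- The error contracts at rate $\gamma$ in the maximum norm. With $N$ pieces in all, the method terminates in $O\big(\frac N{1-\gamma}\log\frac1{1-\gamma}\big)$ steps [22], [10], [21]. The recent strongly polynomial bounds for robust decision processes [1], [23] also keep $\gamma$ fixed.
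- With $K$ pieces per equation, the trivial bound $K^n$ has been improved to $O(K^n/n)$, see [13].

Lower bounds of the form $2^{\Omega(n)}$ are due to Fearnley [7], following Friedmann [8]; the discounted case is in [12]. A lower bound $\Omega(K^{n/2})$ is known for a different switching rule [2].

For a single equation much more is known. Radzik [19], [20] showed that the dependence on the size of the data is only logarithmic. He also showed that the method is strongly polynomial when the pieces are subset sums. Madani [14] applied this analysis to decision processes that reduce to one equation.

In this paper we prove the following.

1. Under (A), after the first step, all but $(1+8\log\kappa)^n$ steps halve the error. For fixed $n$, relative accuracy $\varepsilon$ therefore costs $O(\log^n2\kappa+\log(1/\varepsilon))$ steps, whereas the linear rate gives $O(\kappa\log(1/\varepsilon))$.
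2. For fixed $n\ge2$, Bellman systems may need $\Omega((\log\kappa/\log\log\kappa)^n)$ steps to halve the error once.
3. For all $n\ge2$ and $K\ge6$, Bellman systems with at most $K$ pieces per equation may need $2\lfloor K/3\rfloor^{n-1}$ steps. Hence the worst case of Howard's method is $K^{(1-o(1))n}$ as $n,K\to\infty$.

We know of no earlier polylogarithmic bound for general systems satisfying (A). Nor do we know of an exponential lower bound for Howard's method whose base is proportional to $K$.

Section 2 contains the upper bound and the extension of Radzik's theorem. Section 3 contains the lower bounds. Section 4 treats smooth compositions of max-type functions, the second class studied in [9]. We first collect some preliminaries.

Convexity of the pieces gives

$$F(y)\ge F(x)+V(y-x)\qquad\forall V\in\partial_*F(x),\ x,y\in\mathbb R^n.\tag{1.4}$$

Thus $F(x^{k+1})\ge0$ after every step. *From now on the iterates are numbered so that $F(x^0)\ge0$.* For an arbitrary starting point this omits at most one step.

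The next lemma is due to Goemans and Radzik, see [20].

**Lemma 1.1.** *Let $c\in\mathbb R^p$ and $y_1,\dots,y_q\in\{-1,0,1\}^p$. If $0<c^Ty_{s+1}\le\frac12c^Ty_s$ for $s=1,\dots,q-1$, then $q=O(p\log2p)$.*

Consequently, $\lfloor\log|u|\rfloor$ takes $O(p\log2p)$ values as $u$ runs over the nonzero subset sums of $p$ given real numbers. To see this, apply the lemma to one representative $|u|$ of every second value.

## 2. Equations of max-type functions

For a sequence generated by (1.2) under (A), we denote

$$\lambda^k=V_k^{-T}e,\qquad d_k=e^T(x^k-x^{k+1}).$$

Since $\lambda_i^k=\|V_k^{-1}e_i\|$, we have

$$1/\alpha\le\lambda_i^k\le\beta.\tag{2.1}$$

For (1.3), $\lambda^k$ is the occupation measure used by Ye [22]. The following lemma compares these vectors at two different steps.

**Lemma 2.1.** *Suppose that* (A) *holds. Then $\{x^k\}$ decreases to the unique solution $x^*$ of* (1.1), *and*

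$$d_k+\dots+d_l\le d_k\max_i\frac{\lambda_i^l}{\lambda_i^k}\qquad\forall\, k\le l.\tag{2.2}$$

*In particular, $\Delta_k=\|x^k-x^*\|$ satisfies $d_k=\Delta_k-\Delta_{k+1}\ge\Delta_k/\kappa$.*

*Proof.* We have $x^k-x^{k+1}=V_k^{-1}F(x^k)\ge0$ and $d_k=(\lambda^k)^TF(x^k)$. By (1.4),

$$F(x^k)\ge F(x^l)+V_l(x^k-x^l)=V_l(x^k-x^{l+1}).$$

Multiplication by $(\lambda^l)^T\ge0$ yields $d_k+\dots+d_l\le(\lambda^l)^TF(x^k)$. As $F(x^k)\ge0$, this proves (2.2).

By (2.1) and (2.2), $\sum_{l\ge k}d_l\le\kappa d_k$. Hence the sequence converges to some $x^*$, and $\Delta_k\le\kappa d_k$. The mapping $F$ is continuous, since its components are finite convex functions. Moreover $\|F(x^k)\|\le\alpha d_k\to0$, so $F(x^*)=0$.

If $x$ and $y$ are two solutions, then (1.4) and $V^{-1}\ge0$ give $y\le x$. By symmetry $x=y$. $\square$

The next theorem is our main upper bound. We group the steps by the direction of $\lambda^k$. Within one group, (2.2) behaves as it does for a single equation, and a product potential of the kind used by Radzik [19] applies.

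**Theorem 2.1.** *Suppose that* (A) *holds and $0<\theta<1$. For every choice of the matrices $V_k$ in* (1.2), *the number of indices $k$ with*

$$\|x^{k+1}-x^*\|>\theta\|x^k-x^*\|\tag{2.3}$$

*is at most $(1+4\theta^{-1}\log\kappa)^n$. In particular, the convergence is finite or Q-superlinear. For $0<\varepsilon<1$ we have $\Delta_k\le\varepsilon\Delta_0$ as soon as*

$$k\ge(1+8\log\kappa)^n+\log(1/\varepsilon).$$

*Proof.* Call $k$ *slow* if (2.3) holds. For a slow index put $\rho_k=d_k/\Delta_k$. By Lemma 2.1, $1/\kappa\le\rho_k\le1$.

Let $k<l$ be slow. Then $\Delta_{l+1}=(1-\rho_l)\Delta_l\le(1-\rho_l)\Delta_{k+1}$, and therefore

$$d_k+\dots+d_l=\Delta_k-\Delta_{l+1}\ge d_k+\rho_l\Delta_{k+1}\ge d_k\Big(1+\theta\frac{\rho_l}{\rho_k}\Big).\tag{2.4}$$

Put $q=\sqrt{1+\theta}$ and $\nu=\theta/(1+\theta)$. From (2.2), (2.4) and the weighted arithmetic-geometric mean inequality we obtain

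$$\max_i\frac{\lambda_i^l}{\lambda_i^k}\ge q^2\Big(\frac{\rho_l}{\rho_k}\Big)^\nu.\tag{2.5}$$

Define the *type* of $k$ as the list of integers

$$\big\lfloor\log_q(\kappa\lambda_i^k/\lambda_n^k)\big\rfloor,\qquad i=1,\dots,n-1.$$

By (2.1), there are at most $(1+2\log_q\kappa)^{n-1}$ types. If $k$ and $l$ have the same type, then $\lambda_i^l/\lambda_i^k\le q\lambda_n^l/\lambda_n^k$ for all $i$. In this case (2.5) shows that

$$\Phi_l\ge q\,\Phi_k,\qquad\text{where }\ \Phi_k=\lambda_n^k\rho_k^{-\nu}.$$

Since $1/\alpha\le\Phi_k\le\beta\kappa$, each type contains at most $1+2\log_q\kappa$ slow indices. Finally, $\log(1+\theta)\ge\theta$ gives $2\log_q\kappa\le4\theta^{-1}\log\kappa$. This proves the bound.

The convergence is finite or Q-superlinear because $\theta$ is arbitrary. The last assertion follows by taking $\theta=\frac12$. $\square$

For affine pieces, the elimination argument of [22], [10] now gives exact termination.

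**Corollary 2.1.** *Suppose that* (A) *holds and that there are $N$ pieces in all, each affine. Then* (1.2) *reaches $x^*$ in at most*

$$1+(1+8\log\kappa)^n+N\big(1+\log(n\kappa)\big)$$

*steps.*

*Proof.* Put $g_{ij}=-f_{ij}(x^*)\ge0$. If step $k$ uses the pieces $j_1,\dots,j_n$, then the $i$-th component of $V_k(x^{k+1}-x^*)$ is $g_{ij_i}$. Hence $\Delta_{k+1}=\sum_i\lambda_i^kg_{ij_i}$.

By (2.1), every positive $\Delta_k$ with $k\ge1$ lies in one of the $N$ intervals $[g_{ij}/\alpha,\,n\beta g_{ij}]$. At most $1+\log(n\kappa)$ halving steps start in any one interval. Theorem 2.1 counts the steps that do not halve the error. $\square$

We next allow exponentially many pieces, given implicitly. Let each $J_i$ be a nonempty family of subsets of $\{1,\dots,m\}$, where $m\ge2$, and let

$$f_i(x)=\max_{S\in J_i}\sum_{s\in S}(a_{is}^Tx-b_{is}).\tag{2.6}$$

A Newton step then consists of $n$ linear optimizations over these families and one linear system. The case $n=1$ is that of [19].

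**Theorem 2.2.** *Suppose that $F$ is given by* (2.6), *with arbitrary real data, and that every $V\in\partial_*F(x)$, $x\in\mathbb R^n$, has a nonnegative inverse. Then* (1.2) *reaches $x^*$ in*

$$O(m^{n^2+3n}\log^{n+3}m)$$

*steps, where the constant depends only on $n$.*

*Proof.* There are finitely many matrices, so (A) holds for some $\kappa$. Let step $k$ use the sets $S_1,\dots,S_n$. Put $D_k=\det V_k$, and let $D_{ki}$ be the determinant obtained on replacing the $i$-th row by $e^T$. Cramer's rule gives

$$\lambda_i^k=\frac{D_{ki}}{D_k},\qquad e^Tx^{k+1}=\frac{E_k}{D_k},\qquad E_k=\sum_iD_{ki}\sum_{s\in S_i}b_{is}.$$

For $k\ge1$ it follows that $d_k=R_k/(D_{k-1}D_k)$, where $R_k=E_{k-1}D_k-E_kD_{k-1}$.

By multilinearity, $D_k$ and $E_k$ are sums, over the tuples in $S_1\times\dots\times S_n$, of numbers that depend only on the tuple. In this way $D_k$, $D_{ki}$ and $R_k$ are subset sums of fixed lists of $m^n$, $m^{n-1}$ and $m^{2n}$ real numbers, respectively.

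For $k\ge1$ with $x^k\ne x^*$, the numbers $D_{k-1},D_k,D_{k1},\dots,D_{kn},R_k$ are nonzero. Let the type of $k$ be the list of their values $\lfloor\log|\cdot|\rfloor$. By Lemma 1.1, there are $O(m^{n^2+3n}\log^{n+3}m)$ types.

Within one type, each $\lambda_i^k$ varies by a factor of at most $4$, and $d_k$ by a factor of at most $8$. Take $q$ indices of one type, the first being $k$ and the last $l$. Then (2.2) gives $qd_k/8\le4d_k$, so $q\le32$. $\square$

## 3. Equations of max-affine functions with long Newton sequences

We construct Bellman systems on which (1.2) runs through all positions of a counter. Counters underlie the lower bounds in [7], [8], and small transition probabilities are used in [6] to control which improvement is preferred. Here each digit, whatever its radix, occupies a single equation.

Throughout this section, $n\ge2$ and $2\le p\le r$ are integers. We denote

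$$B=12nr^2,\qquad\sigma=B^{-n-3},\qquad A=I-\frac1{2n}ee^T,$$

and use the invertible change of variables

$$z_i=-B^{n-i}(Ax)_i,\qquad i=1,\dots,n.$$

Every piece of the $i$-th equation has the form

$$\sigma^hB^{i-n}\big(\varphi(z)-z_i\big),\tag{3.1}$$

where $\varphi$ is affine. We call $h$ the *level* of $\varphi$, and $\varphi(z)-z_i$ its *excess*. There are four kinds of functions $\varphi$.

*Counting functions*, for $i=1$. These are the constants $a=1,\dots,p-1$. The constant $a$ has level $a$.

*Holding functions*, for $i\ge2$. For $0\le a\le r-1$ and $0\le b\le p-1$, the function

$$\varphi_{ab}(z)=a+B^{-i}+B^{-i-1}\sum_{c=1}^bg_c(z)$$

has level $a$. Here

$$g_c(z)=z_1-c+\tfrac12\qquad(1\le c\le p-2),$$

$$g_{p-1}(z)=(a-z_i)+\sum_{j=2}^{i-1}(r-1-z_j)-nr(p-1-z_1)-\tfrac12 .$$

The dependence on $i$ and $a$ is suppressed. Note that

$$\sum_{c=1}^{p-1}\|\nabla g_c\|\le(p-2)+(n-1)+nr\le2nr.\tag{3.2}$$

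*Resetting functions*, for $i<n$. These are

$$\psi_a(z)=r(a+1-z_{i+1})\quad(0\le a\le r-2),\qquad\psi_{r-1}(z)=rz_{i+1}.$$

The function $\psi_a$ has level $r+a$.

*The final function*, for $i=n$. This is the constant $4r$, of level $r$.

Each equation has at most $(p+1)r$ pieces.

The weights $\sigma^h$ will make each equation choose the lowest level that has a positive excess. An equation whose digit should not change stays on its level by switching among the holding functions there. This switching stops exactly when a carry arrives.

**Lemma 3.1.** *As functions of $x$, the pieces* (3.1) *have the form* (1.3) *with $\gamma=1-\sigma^{2r}$.*

*Proof.* Put $q_j=B^{i-j}\,\partial\varphi/\partial z_j$. The gradient of (3.1) with respect to $x$ is $\sigma^hu$, where $u=A(e_i-q)$.

For holding functions, (3.2) gives $\|q\|\le2nr/B^2$. For resetting functions $\|q\|=r/B$, and otherwise $q=0$. In all cases $\|q\|\le1/(2n+1)$. Hence

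$$u_j=\delta_{ij}-q_j-\frac{1-e^Tq}{2n}\le\delta_{ij},\qquad e^Tu=\frac{1-e^Tq}2\ge\frac13 .$$

Thus $e_i-\sigma^hu\ge0$. Since $h\le2r-1$, the components of this vector sum to at most $1-\sigma^{2r}$. $\square$

A *position* is an integer vector $t$ with $0\le t_1\le p-1$ and $0\le t_i\le r-1$ for $i\ge2$. We order the $pr^{n-1}$ positions as in a counter whose least significant digit is $t_1$, and write $t^+$ for the successor of $t$. A digit $i\ge2$ *receives a carry* at $t$ if $t_1,\dots,t_{i-1}$ all have their largest values. Let

$$Z(t)=\{z\mid|z_i-t_i|\le2B^{-i},\ i=1,\dots,n\}.$$

**Lemma 3.2.** *Let $z\in Z(t)$ and $i\ge2$. The holding functions of the $i$-th equation have the following properties.*

(1) *$\frac34B^{-i}\le\varphi_{ab}(z)-a\le\frac54B^{-i}$ for all $a,b$.*

(2) *Let $a\in\{t_i,t_i+1\}$ and $a\le r-1$. If $a=t_i$ and digit $i$ receives a carry, then $\varphi_{ab}(z)$ is largest for $b=p-2$. Otherwise it is largest for $b=t_1$. In both cases the largest value exceeds all others by at least $\frac14B^{-i-1}$.*

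*Proof.* By (3.2), $|g_c(z)-g_c(t)|\le4nr/B\le\frac14$. Also $|g_{p-1}(t)|\le nr^2$, and $|g_c(t)|\le r$ for $c\le p-2$. Thus $\sum_c|g_c(z)|\le B/4$, which proves (1).

Each $g_c(t)$ is half an odd integer. So $g_c(z)$ has the sign of $g_c(t)$ and modulus at least $\frac14$. For the values of $a$ in (2), the signs are as follows.

- For $c\le p-2$, we have $g_c(t)>0$ exactly when $c\le t_1$.
- If $t_1<p-1$, then $g_{p-1}(t)\le1+(n-2)(r-1)-nr<0$.
- If $t_1=p-1$, then $g_{p-1}(t)>0$, unless $a=t_i$ and digit $i$ receives a carry. In that case it equals $-\frac12$.

Taking partial sums proves (2). $\square$

To each position $t$ we assign a selection $\Sigma(t)$ of one function for every equation.

- If $i<n$ and $t_1=\dots=t_i=0$, equation $i$ takes $\psi_a$ with $a\equiv t_{i+1}-1\pmod r$.
- In the remaining cases, equation $1$ takes the constant $t_1$, and equation $i\ge2$ takes $\varphi_{t_ib}$ with $b\equiv t_1-1\pmod p$.

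By Lemma 3.1, there is a unique point $z(t)$ at which all the selected functions have zero excess.

**Lemma 3.3.** *We have $z(t)\in Z(t)$. If $t$ is not the last position, then $\Sigma(t^+)$ is the only selection of active pieces at $z(t)$.*

*Proof.* On $Z(t)$, a selected counting function equals $t_1$. A selected holding function differs from $t_i$ by at most $\frac54B^{-i}$. A resetting function is selected only if $t_i=0$, and it satisfies

$$|\psi_a(z)|=r|z_{i+1}-t_{i+1}|\le2rB^{-i-1}\le\tfrac12B^{-i}.\tag{3.3}$$

The selected functions therefore map $Z(t)$ into itself. This mapping has a fixed point in $Z(t)$, which must be $z(t)$.

Now let $z=z(t)$. All excesses at $z$ are at most $B$, and $\sigma B<\frac14B^{-n-1}$. Consequently a function gives the only active piece of its equation if

- its excess is at least $\frac14B^{-n-1}$,
- it is strictly the largest function of its level, and
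- no function of a lower level has positive excess.

We verify these conditions for the functions in $\Sigma(t^+)$. In the first equation, no constant $a\le t_1$ has positive excess, because $z_1=t_1$ whenever $t_1\ge1$. In equation $i\ge2$, all functions of level below $t_i$ have negative excess, by Lemma 3.2(1).

*Case 1: $i=1$ and $t_1<p-1$.* The constant $t_1+1$ has excess at least $\frac12$, so it is chosen.

*Case 2: $i\ge2$ and digit $i$ receives no carry.* By Lemma 3.2(2), $\varphi_{t_it_1}$ is strictly the largest function of level $t_i$. If $\Sigma(t)$ uses a holding function in this equation, then $z_i=\varphi_{t_ib}(z)$ for some $b\ne t_1$. The excess of $\varphi_{t_it_1}$ is then at least $\frac14B^{-i-1}$. If $\Sigma(t)$ uses a resetting function, this excess is at least $\frac14B^{-i}$, by (3.3) and Lemma 3.2(1). Thus $\varphi_{t_it_1}$ is chosen.

If digit $i\ge2$ does receive a carry, then $t_1=p-1\ge1$, and so $z_i=\varphi_{t_i,p-2}(z)$. By Lemma 3.2(2), no function of level $t_i$ has positive excess. We use this in the last two cases.

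*Case 3: $i\ge2$, digit $i$ receives a carry, and $t_i<r-1$.* The function $\varphi_{t_i+1,p-1}$ is strictly the largest of its level and has excess at least $\frac12$. Hence it is chosen.

*Case 4: $t_1,\dots,t_i$ all have their largest values.* Here $i<n$, since $t$ is not the last position. No function of level below $r$ has positive excess. We have

$$1-2/B\le z_i\le r-1+2/B.$$

For $a<t_{i+1}$, we get $\psi_a(z)\le2rB^{-i-1}<z_i$. For $a=t_{i+1}$, we get $\psi_a(z)\ge r-2rB^{-i-1}\ge z_i+\frac12$. Hence $\psi_{t_{i+1}}$ is chosen.

In each case the chosen function is the one prescribed by $\Sigma(t^+)$. $\square$

**Theorem 3.1.** *Let $n\ge2$ and $2\le p\le r$. There are a Bellman system* (1.3) *with*

$$|J_i|\le(p+1)r,\qquad\frac1{1-\gamma}=(12nr^2)^{2r(n+3)},$$

*and a starting point $x^0$, which is the value of a policy, such that every sequence generated by* (1.2) *satisfies*

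$$\|x^k-x^*\|>\tfrac12\|x^0-x^*\|\qquad\forall\, k<pr^{n-1}.$$

*Proof.* Take the system (3.1), and let $x^0$ correspond to $z(0)$. The pieces in $\Sigma(0)$ vanish there, so $x^0$ is the value of a policy and $F(x^0)\ge0$. By Lemma 3.3, a Newton step takes $z(t)$ to $z(t^+)$. The first $pr^{n-1}$ iterates $z^k$ are therefore the points $z(t)$, in order.

Put $S(z)=\sum_iB^{i-n}z_i$. Since $e^TA=\frac12e^T$, Lemma 2.1 gives

$$\Delta_k=2\big(S(z^*)-S(z^k)\big).$$

At the solution no excess is positive. Thus $z_1^*\ge1$, $z_i^*\ge\varphi_{00}>0$ for $i\ge2$, and $z_n^*\ge4r$. It follows that $S(z^*)\ge4r$.

For $k<pr^{n-1}$ we have $-1\le z_i^k\le r$. As $B\ge96$,

$$2S(z^k)-S(z^0)\le\frac B{B-1}(2r+1)<4r\le S(z^*).$$

This is equivalent to $\Delta_k>\frac12\Delta_0$. $\square$

**Corollary 3.1.** (1) *Fix $n\ge2$. Let $T_n(\kappa)$ be the largest number of steps that* (1.2) *needs to halve the error, over all systems satisfying* (A) *and all $x^0$ with $F(x^0)\ge0$. There is $c_n>0$ such that, for all sufficiently large $\kappa$,*

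$$c_n\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^n\le T_n(\kappa)\le1+(1+8\log\kappa)^n.$$

*The lower bound already holds for Bellman systems.*

(2) *Let $n\ge2$ and $K\ge6$. The largest number of steps needed to solve a Bellman system with $|J_i|\le K$ for all $i$ lies between $2\lfloor K/3\rfloor^{n-1}$ and $K^n$.*

*Proof.* The upper bound in (1) follows from Theorem 2.1. For the lower bound take $p=r$ in Theorem 3.1. That system satisfies (A) with the condition number $n^2/(1-\gamma)$, whose logarithm is $O(nr\log(nr))$. Hence $r$ may be taken of order $\log\kappa/\log\log\kappa$.

For the lower bound in (2) take $p=2$ and $r=\lfloor K/3\rfloor$. For the upper bound, note that the error decreases strictly until it vanishes, so no selection is used twice. $\square$

**Remark 3.1.** The data in Theorem 3.1 are rational numbers with $O(nr\log(nr))$ bits each. Two gaps remain in Corollary 3.1. We do not know whether the factor $\log\log\kappa$ can be removed from (1), nor whether order $K^n$ is attained in (2) for fixed $n$.

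## 4. Equations of smooth compositions of max-type functions

The second class in [9] consists of the equations $G(F(x))=0$. Here $F\colon\mathbb R^n\to\mathbb R^m$ is of max-type and $G\colon\mathbb R^m\to\mathbb R^n$ is continuously differentiable. The Newton matrices are

$$W\in JG(F(x))\,\partial_*F(x).$$

Suppose that the pieces of $F$ and the components of $G$ are convex. Suppose also that $G$ is nondecreasing in every variable whose $f_i$ is not affine. Then

$$G(F(y))\ge G(F(x))+JG(F(x))\big(F(y)-F(x)\big)\ge G(F(x))+W(y-x).$$

The proofs of Lemma 2.1 and Theorem 2.1 use only this inequality, continuity, and the conditions on the matrices in (A). Both results therefore hold for such compositions whenever the matrices $W$ satisfy those conditions.

The main nonconvex example in [9] is a difference

$$F(x)-\widetilde F(x)=0\tag{4.1}$$

of two max-type mappings of $\mathbb R^n$ into itself. We assume the following.

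**(B)** *The pieces of $F$ and $\widetilde F$ are convex. There is $\gamma<1$ such that, for all $x,y$, all $V\in\partial_*F(x)$ and all $U\in\partial_*\widetilde F(y)$, we have $V-U=I-P$ with $P\ge0$ and $Pe\le\gamma e$.*

This includes discounted turn-based stochastic games. Linearizing both maxima at once can lead to cycling in stochastic games [5]. We therefore follow Hoffman and Karp [11], see also [3], and define $x^{k+1}$ by

$$F(x^k)+V_k(x^{k+1}-x^k)=\widetilde F(x^{k+1}),\qquad V_k\in\partial_*F(x^k).\tag{4.2}$$

In the unknown $-x^{k+1}$, this is a system (1.1) with the matrices $V_k-U$. It satisfies (A) with $\kappa=n^2/(1-\gamma)$. So it has a unique solution, and Section 2 bounds the inner Newton steps.

By (1.4), $F(x^{k+1})\ge\widetilde F(x^{k+1})$. As before, we number the iterates so that this inequality also holds at $x^0$. We retain the notation $d_k$ and $\Delta_k$, and denote

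$$\Gamma=\frac n{1-\gamma},\qquad\lambda(W)=W^{-T}e.$$

For the matrices in (B), $e\le\lambda(V-U)\le\Gamma e$.

We need the following consequence of the matrix-tree theorem [4]. Let $\omega_1(W),\dots,\omega_{n^2}(W)$ be the row sums of $W$ and the negatives of its off-diagonal entries. Then $\det W$ and the entries of $\operatorname{adj}W$ are homogeneous polynomials in these quantities, of degrees $n$ and $n-1$, with nonnegative coefficients. Entrywise perturbation bounds of the kind derived next are well known for Markov chains, see [15].

**Lemma 4.1.** *Suppose that* (B) *holds. The matrices $V\in\bigcup_x\partial_*F(x)$ can be divided into $O(\log^{n^2}2\Gamma)$ classes such that*

$$\lambda(V'-U)\le\tfrac54\lambda(V-U)$$

*whenever $V,V'$ are in the same class and $U\in\bigcup_y\partial_*\widetilde F(y)$. The constant depends only on $n$.*

*Proof.* Put $\delta=1/(100\Gamma^2)$, $q=1+1/(20n)$ and $c_s=\inf_V\omega_s(V)$. By (B), $0\le\omega_s(V-U)\le1$. In the decomposition

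$$\omega_s(V-U)+\delta=[\omega_s(V)-c_s+\delta]+[c_s-\omega_s(U)],$$

the second bracket is therefore nonnegative, and the first lies in $[\delta,1+\delta]$. Classify $V$ by the integer parts of the base-$q$ logarithms of its $n^2$ first brackets. This gives the stated number of classes.

For $W=V-U$, let $\widehat W=W+\delta((n+1)I-ee^T)$. Then $\omega_s(\widehat W)=\omega_s(W)+\delta$. Let $W'=V'-U$, with $V'$ in the class of $V$. The numbers $\omega_s(\widehat W')$ and $\omega_s(\widehat W)$ differ by a factor of at most $q$. The matrix-tree theorem now gives

$$\lambda(\widehat W')\le q^{2n}\lambda(\widehat W)\le1.11\,\lambda(\widehat W).$$

By diagonal dominance, $\|W^{-1}\|_\infty$ and $\|\widehat W^{-1}\|_\infty$ are at most $1/(1-\gamma)$. Also $\|\widehat W-W\|_\infty\le2n\delta$. Hence

$$|\lambda_i(W)-\lambda_i(\widehat W)|\le2\delta\Gamma^2=0.02,$$

and the same holds for $W'$. Since $\lambda_i(W)\ge1$, we conclude that

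$$\lambda_i(W')\le1.11\big(\lambda_i(W)+0.02\big)+0.02\le\tfrac54\lambda_i(W).\qquad\square$$

**Theorem 4.1.** *Suppose that* (B) *holds. Then the sequence* (4.2) *decreases to a solution $x^*$ of* (4.1). *All but $O(\log^{n^2+1}2\Gamma)$ of its steps halve $\|x^k-x^*\|$, where the constant depends only on $n$.*

*Proof.* Fix $k$ and choose $U\in\partial_*\widetilde F(x^{k+1})$. Put

$$h=F(x^k)-\widetilde F(x^{k+1})-U(x^k-x^{k+1}).$$

By (1.4), $h\ge F(x^k)-\widetilde F(x^k)\ge0$. By (4.2), $h=(V_k-U)(x^k-x^{k+1})$. Thus $x^{k+1}\le x^k$.

For $l\ge k$, (1.4) and (4.2) give

$$F(x^k)\ge\widetilde F(x^{l+1})+V_l(x^k-x^{l+1})\ge\widetilde F(x^{k+1})+U(x^{l+1}-x^{k+1})+V_l(x^k-x^{l+1}).$$

This means that $h\ge(V_l-U)(x^k-x^{l+1})$. As in Lemma 2.1, it follows that

$$d_k+\dots+d_l\le d_k\max_i\frac{\lambda_i(V_l-U)}{\lambda_i(V_k-U)}\le\Gamma d_k.\tag{4.3}$$

Hence the sequence converges. The matrices $V_k$ are bounded by (B), so passing to the limit in (4.2) shows that the limit solves (4.1). Moreover, $\rho_k=d_k/\Delta_k$ lies in $[1/\Gamma,1]$ whenever $\Delta_k>0$.

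Let $k<l$ be steps that do not halve the error, with $V_k$ and $V_l$ in the same class. By (2.4), (4.3) and Lemma 4.1,

$$1+\frac{\rho_l}{2\rho_k}\le\frac54,$$

so $\rho_l\le\rho_k/2$. Each class therefore accounts for at most $1+\log\Gamma$ such steps. $\square$

**Remark 4.1.** Taking $\widetilde F=0$ in Theorem 3.1 shows that, for $n\ge2$, the exponent in Theorem 4.1 cannot be reduced below $n$. We do not know its exact value.
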